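\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\reach}{\mathrel{\Rightarrow\!\!\Diamond}}
\newcommand{\true}{\textsc{t}}
\newcommand{\false}{\textsc{f}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\R}[1]{\textsf{[#1]}}
\newcommand{\crk}{\mathit{cr}}
\newcommand{\out}{\mathit{out}}
\newcommand{\fin}{\mathit{end}}

\title{Size--Width Trade-offs for Compositional Proofs\\ in Reachability Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the most compositional of Rusu and Nowak's proof systems for Reachability Logic, every valid formula has a proof with nine rule applications, provided that one hypothesis may describe the whole transition system. We ask how many applications are needed when each hypothesis may start in at most $k$ components. We consider the worst case over all systems whose $n$ components pass control along a given directed graph $G$. First, at least $W(G)/(36k^2)$ applications are needed, where $W(G)$ is the largest sum of squared haven orders (a form of directed treewidth) of disjoint subgraphs of $G$. Second, $n^{o(1)}(W(G)/k^2+|G|)$ applications suffice. Third, if lemmas may not have new right-hand sides, the number needed is $2^{\crk(G)/k}$ up to a factor $O(n^2)$, where $\crk$ is the cycle rank. On cubic expanders with $k=1$, shortest proofs are therefore quadratic with such lemmas and exponential without them.
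\end{abstract}

\section{Introduction}

A formula $l\reach r$ of Reachability Logic (RL)~\cite{allpath} says that every terminating execution from $l$ passes through $r$. Proofs in RL are circular: a goal can be assumed, and then used once the execution has made a step. Rusu and Nowak~\cite{rn} give three proof systems for RL on transition systems and compare their support for compositional reasoning. The third one, written $\Vvdash$, comes out best. It can discharge two formulas that assume each other, and it lets hypotheses occur in both premises of its transitivity rule.

The completeness proof for $\Vvdash$ uses neither feature. It builds a tree of nine nodes whose only hypothesis contains an invariant of the entire system~\cite[Lemma~10]{rn}. The purpose of a compositional proof is to avoid such a hypothesis, and to work with assumptions that each concern a small part of the system. This has a price, which Rusu and Nowak notice on an example with two components~\cite[Example~8]{rn}. What is the price for $n$ components, and which features of the proof system keep it low?

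\paragraph*{Contributions.}
The \emph{architecture} of a transition system is a directed graph $G$ recording how control passes between its $n$ parts. A proof has \emph{width} at most $k$ if the left-hand side of each hypothesis meets at most $k$ parts. Right-hand sides and intermediate goals are unrestricted. The \emph{size} of a proof is its number of rule applications; as in~\cite{rn}, predicates are arbitrary sets of states, and we do not charge for them or for side conditions. Let $\sigma_k(G)$ be the size that proofs of width at most $k$ require, in the worst case over valid formulas and systems with architecture $G$.

\begin{itemize}
\item For every $G$ and $k$ we show that
\[
\frac{W(G)}{36k^2}\;\le\;\sigma_k(G)\;\le\;O\big(8^{\sqrt{\log n}}\big)\cdot\Big(\frac{W(G)}{k^2}+|G|\Big).
\]
Here $|G|$ counts vertices and edges, and $W(G)$ is the maximum of $\sum_i h(C_i)^2$ over disjoint vertex sets $C_i$, with $h$ the haven order. Thus $\sigma_k(G)+|G|$ is determined up to a factor $n^{o(1)}$. On cubic expanders we obtain $\sigma_k(G)=\Theta((n/k)^2)$ for $1\le k\le n$.

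\item Our short proofs rely on \emph{summaries}, which are lemmas whose right-hand side is not that of a pending goal. We show that the worst-case size without summaries lies between $\frac12\,2^{\crk(G)/k}$ and $24n^2\,2^{\crk(G)/k}$, where $\crk(G)$ is the cycle rank. The same bounds hold if the cut rule is dropped, or if the first premise of transitivity may not have hypotheses. At bounded width, the symmetrical transitivity rule of~\cite{rn} can therefore save an exponential factor.

\item As a corollary, deriving the $n$-formula version of symmetrical compositionality without inspecting transitions takes exactly $2^{n-2}$ applications of the coinduction rule in the worst case.
\end{itemize}

\paragraph*{Related Work.}
On the side of RL and cyclic Hoare logics, the results known to us concern soundness and relative completeness~\cite{allpath,cl,rn,brotherston}. We know of no earlier lower bound on the size of RL proofs.

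On the side of sparse matrices, the elimination of unknowns has long been used for path problems~\cite{tarjan}. Lipton, Rose and Tarjan~\cite{lrt} bound its fill-in from above and below using separators. Agrawal, Klein and Ravi~\cite{akr} compare fill-in with sums of squared separator sizes, up to a factor that grows with the degree. Our measure $W$ is modelled on such sums, and our upper bound adapts nested dissection. The lower bounds in these works are about elimination orderings. A proof need not follow an ordering: it can have many lemmas for one vertex, nest them, and execute any set of states in a single step. Our lower bound covers all such proofs. Its graph-theoretic tool is the havens of Johnson, Robertson, Seymour and Thomas~\cite{jrst}.

On the side of formal languages and compilers, cycle rank is due to Eggan~\cite{eggan}; see also~\cite{gruber}. Gruber and Holzer~\cite{gh} show that regular expressions for a language of star height $s$ have length $2^{\Omega(s)}$. Our exponential bound uses a halving argument in the same spirit, but it allows some sharing and identifies the constant in the exponent for every $k$. Carter, Ferrante and Thomborson~\cite{cft} show that reducible flow graphs equivalent to the complete graph on $n$ nodes, or to certain related graphs of bounded degree, have at least $2^{n-1}$ nodes. Corollary~\ref{cor:nary} is a proof-theoretic counterpart of their theorem. The duplication of subproofs in our upper bounds follows Beki\'c's elimination of simultaneous fixpoints~\cite{bekic}.

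\paragraph*{Organisation.}
Section~\ref{sec:prelim} recalls the proof system and defines our measures of proofs and graphs. Sections~\ref{sec:lower} and~\ref{sec:upper} bound $\sigma_k$ from below and from above. Section~\ref{sec:exp} treats proofs without summaries, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Reachability Formulas and Their Proofs}

Let $\calS=(S,\to)$ be a transition system, possibly infinite. We identify state predicates with subsets of $S$. We write $\bullet$ for the set of \emph{final} states, those without successors, and $\partial l$ for the set of successors of states in $l$. A formula $l\reach r$ is \emph{valid} if every finite path from $l$ to a final state contains a state of $r$.

\begin{figure}[t]
\small
\begin{gather*}
\R{Hyp}\ \dfrac{}{\calH\Vvdash(\true,\varphi)}\ \text{if }\varphi\in\calH
\qquad
\R{Trv}\ \dfrac{}{\calH\Vvdash(b,r\reach r)}
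\qquad
\R{Str}\ \dfrac{\calH\Vvdash(b,l'\reach r)}{\calH\Vvdash(b,l\reach r)}\ \text{if }l\subseteq l'
\\[2mm]
\R{Spl}\ \dfrac{\calH\Vvdash(b,l_1\reach r)\quad\calH\Vvdash(b,l_2\reach r)}{\calH\Vvdash(b,l_1\cup l_2\reach r)}
\qquad
\R{Tra}\ \dfrac{\calH\Vvdash(b,l\reach m)\quad\calH\Vvdash(b,m\reach r)}{\calH\Vvdash(b,l\reach r)}
\\[2mm]
\R{Stp}\ \dfrac{\calH\Vvdash(\true,\partial l\reach r)}{\calH\Vvdash(b,l\reach r)}\ \text{if }l\cap\bullet=\emptyset
\qquad
\R{Cut}\ \dfrac{\calH\Vvdash(\false,\psi)\quad\calH\cup\{\psi\}\Vvdash(b,\varphi)}{\calH\Vvdash(b,\varphi)}
\\[2mm]
\R{Cof}\ \dfrac{\calH\cup\{\varphi\}\Vvdash(\false,\varphi)}{\calH\Vvdash(b,\varphi)}
\qquad
\R{Clr}\ \dfrac{\calH\Vvdash(b,\varphi)}{\calH\cup\{\psi\}\Vvdash(b,\varphi)}
\end{gather*}
\caption{\label{fig:rules}The third proof system of~\cite{rn}, over a fixed transition system.}
\end{figure}

Figure~\ref{fig:rules} shows the rules of $\Vvdash$. A \emph{proof of $\varphi$} is a finite tree built from them with root $\emptyset\Vvdash(\false,\varphi)$. In~\cite{rn} hypotheses have tags too; in such a tree they are all $\false$, and we omit them. We refer to a node by the rule of which it is the conclusion. The formula $\psi$ of a \R{Cut} is its \emph{lemma}, and its first premise is a \emph{lemma node}. A \R{Hyp} leaf \emph{uses} the last \R{Cut} or \R{Cof} that adds its formula to the hypotheses along the branch from the root.

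\subsection{Architectures, Width and Size}

Throughout, $G=(V,E)$ is a directed graph with $n\ge1$ vertices, in which loops are allowed, $|G|=|V|+|E|$, and $k\ge1$ is an integer. Logarithms are in base~2.

\begin{definition}[Architecture, width]
A transition system with \emph{architecture} $G$ is one whose non-final states are assigned \emph{locations} in $V$, so that each transition between non-final states projects to an edge of $G$. The \emph{width} of $l\reach r$ is the number of locations of non-final states of $l$. A proof has width at most $k$ if all formulas added to the hypotheses by \R{Cut} or \R{Cof} do.
\end{definition}

A location can be a control node of a state machine. It can also be a whole component, namely the one that performs the next transition.

\begin{definition}[Summary]
A \R{Cut} node is a \emph{summary} if the right-hand side of its lemma differs from the right-hand sides of the goals at that node and at all its ancestors.
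\end{definition}

\begin{example}
Consider Euclid's algorithm on pairs $(x,y)$ of positive integers, which subtracts the smaller number from the larger. Take location $1$ if $x<y$ and location $2$ if $y<x$. Fix $g$, let $q_i$ be the set of states in location $i$ with greatest common divisor $g$, and let $r=\{(g,g)\}$. The global hypothesis $q_1\cup q_2\reach r$ has width $2$. The formula $q_1\reach q_2\cup r$ has width $1$, and a \R{Cut} on it at the root of a proof of $q_2\reach r$ is a summary.
\end{example}

\begin{definition}[Size]
The \emph{size} of a proof is its number of nodes. We write $\sigma_k(G)$ for the least $N$ such that every valid formula, over every system with architecture $G$, has a proof of width at most $k$ and size at most $N$. We define $\sigma^0_k(G)$ in the same way, with proofs that have no summaries.
\end{definition}

\subsection{Havens and Cycle Rank}

We identify a set of vertices with the subgraph that it induces. A set is \emph{cyclic} if it is strongly connected and contains an edge.

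\begin{definition}[Haven, weight]
A \emph{haven of order $w$} in $C\subseteq V$ assigns to each $X\subseteq C$ with $|X|<w$ a cyclic strong component $\beta(X)$ of $C\setminus X$, so that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$. Let $h(C)$ be the largest order of a haven in $C$. The \emph{weight} $W(X)$ of $X\subseteq V$ is the maximum of $\sum_i h(C_i)^2$ over families of disjoint sets $C_i\subseteq X$, and $W(G)=W(V)$.
\end{definition}

The function $W$ is monotone, and it is superadditive on disjoint sets. It satisfies $h(X)^2\le W(X)\le|X|^2$, and vanishes exactly on the sets without cycles. By~\cite{jrst}, $h$ agrees with directed treewidth up to multiplicative and additive constants; we do not need this fact.

The \emph{cycle rank} $\crk(X)$ is $0$ if $X$ has no cycle, and is $1+\min_{v\in X}\crk(X\setminus\{v\})$ if $X$ is cyclic. Otherwise it is the largest cycle rank of a strong component of $X$. It is monotone, and deleting a vertex lowers it by at most one. Also $h(C)\le\crk(C)$: starting from $X=\emptyset$, repeatedly add to $X$ a vertex whose deletion lowers $\crk(\beta(X))$.

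\begin{example}
\label{ex:exp}
For some $0<\alpha\le1$ there are arbitrarily large cubic graphs in which each set $A$ of at most $n/2$ vertices has at least $\alpha|A|$ neighbours outside $A$~\cite{hlw}. We orient their edges both ways and call them \emph{cubic expanders}. If $|X|<\alpha n/4$, then $V\setminus X$ has a component with more than $n/2$ vertices. Otherwise some union of components would have between $n/4$ and $n/2$ vertices, and all its outside neighbours in $X$. These large components form a haven, so $\crk(G)\ge h(V)\ge\alpha n/4$.
\end{example}

\section{A Quadratic Lower Bound}
\label{sec:lower}

Let $\calS_G$ have the states $V\cup\{\fin\}$. Its transitions are the edges of $G$, together with $v\to\fin$ for each $v\in V$. Each vertex is its own location. Let $l_0\subseteq V$ be any set from which all vertices are reachable, for instance $V$. The formula $l_0\reach\{\fin\}$ is valid, since $\fin$ is the only final state.

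We fix a proof $\Theta$ of this formula, of size $N$ and width at most $k$, and write $l_x\reach r_x$ for the goal at node $x$. The formula says nothing about infinite executions. We shall see that $\Theta$ must nevertheless account for each of them, and this is what makes it large.

\paragraph*{Following a walk through a proof.}
Draw an \emph{arc} from each node to each of its premises that is not a lemma node. Draw also an arc from each \R{Hyp} leaf that uses a \R{Cut} to the lemma node of that \R{Cut}. A \emph{route} is a nonempty sequence of nodes joined by arcs. Number the nodes in post-order, visiting first premises first. Every arc decreases this number, so routes are finite and do not repeat nodes.

A \emph{walk} is an infinite path $\tau=\tau_0\tau_1\cdots$ in $G$. Its \emph{limit} is the set of vertices that it visits infinitely often, which is cyclic.

\begin{definition}
For a node $x$, let $R_x$ be the union of $r_x$ and of the sets $r_y$ for all ancestors $y$ of $x$. Let $Z_x$ be the union of the sets $l_y$ for all \R{Cof} nodes $y$ that are proper ancestors of $x$. The \emph{barrier} of $x$ is $B_x=R_x\cup Z_x$. The node $x$ \emph{carries} a walk $\tau$ if
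\begin{itemize}
\item $\tau_0\in l_x\setminus R_x$, and moreover $\tau_0\notin Z_x$ if the tag of $x$ is $\true$;
\item $\tau_i\notin B_x$ for all $i\ge1$.
\end{itemize}
An \emph{owner} of a cyclic set $D$ is a \R{Cof} node $c$ with $D\cap l_c\ne\emptyset$ and $D\cap B_c=\emptyset$.
\end{definition}

Every cyclic set is the limit of a walk carried by the root. We also use the following remark.
\begin{itemize}
\item[$(*)$] Let $D'\subseteq D$ be cyclic. If $D$ meets $l_x$ and avoids $B_x$, then $x$ carries a walk that stays in $D$ and has limit $D'$.
\end{itemize}

\begin{lemma}
\label{lem:route}
If $x$ carries a walk $\tau$ with limit $D$, there is a route from $x$ to an owner of $D$, each node of which carries a suffix of $\tau$. In particular, every cyclic set has an owner.
\end{lemma}
\begin{proof}
Note that $D$ avoids $B_x$. Since routes are finite, it is enough to show that either $x$ owns $D$, or some arc leads from $x$ to a node carrying a suffix of $\tau$. We consider the rule at $x$.
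\begin{itemize}
\item \R{Trv} is impossible, since $\tau_0\in l_x\setminus r_x$.
\item For \R{Str}, \R{Spl} and \R{Clr} some premise carries $\tau$. For \R{Cut} the second premise does. For \R{Stp} the premise carries $\tau_1\tau_2\cdots$.
\item For \R{Tra} with middle predicate $m$, the first premise carries $\tau$ if $\tau$ avoids $m$. Otherwise the second premise carries a suffix that starts in $m$.
\item For \R{Cof}, if $l_x$ meets $D$ then $x$ owns $D$. Otherwise $\tau$ has a last visit to $l_x$. The premise has tag $\false$, so it carries the suffix starting at that visit.
\item For \R{Hyp}, the tag is $\true$, so $\tau_0\in l_x\setminus Z_x$. Hence $x$ does not use a \R{Cof}. It uses a \R{Cut} node $a$, whose lemma node $y$ has the same goal as $x$. We have $R_y=R_a\cup r_x\subseteq R_x$ and $Z_y=Z_a\subseteq Z_x$, so $y$ carries $\tau$.\qedhere
\end{itemize}
\end{proof}

\paragraph*{Calls.}
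A node is \emph{named} if it is a \R{Cof} node or a lemma node. For such a node $p$ we have $|l_p\cap V|\le k$. A named node $p$ \emph{calls} a named node $p'\ne p$ if some route from $p$ to $p'$ has no other named node. Let $Y_p$ be the union of $l_p$ and of the sets $l_{p'}$ for all $p'$ called by $p$.

The last arc of such a route determines both $p'$ and $p$. Indeed, the earlier arcs are edges of the tree, so $p$ is the last named node on the branch from the root to the origin of that arc. An arc into a named node either leaves a \R{Hyp} leaf or is the tree edge into a \R{Cof} node, so there are at most $N$ such arcs. There are also at most $N$ named nodes. Hence
\begin{equation}
\label{eq:calls}
\sum_{p\text{ named}}|Y_p\cap V|\le 2kN.
\end{equation}

A single \R{Tra} can add any number of vertices to the barrier. The next lemma limits the effect that this has on cyclic sets.

\begin{lemma}
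\label{lem:call}
If $p$ calls $p'$ and a cyclic set $D$ avoids $B_p\cup Y_p$, then $D$ avoids $B_{p'}$.
\end{lemma}
\begin{proof}
Take a route witnessing the call, and suppose that some arc $x\to x'$ on it is the first for which $D$ meets $B_{x'}$. An arc leaving a \R{Hyp} leaf does not enlarge the barrier, as we saw above. If $x$ is a \R{Cof} node then $x=p$, and the barrier grows by $l_p\subseteq Y_p$, which $D$ avoids. The only remaining possibility is that $x$ is a \R{Tra} node, $x'$ is its first premise, and $D$ meets the middle predicate $m$.

The second premise $y$ of $x$ has $l_y=m$ and $B_y=B_x$. By $(*)$ and Lemma~\ref{lem:route} there is a route from $y$ to a \R{Cof} node on which all left-hand sides meet $D$. The first named node on this route is called by $p$. Thus $Y_p$ meets $D$, a contradiction.
\end{proof}

\paragraph*{Counting.}
A haven gives each named node a level, which measures how far into the haven one has to go to avoid its barrier. By Lemma~\ref{lem:call}, a call from $p$ raises the level by at most $|Y_p|$. We show that each of many levels must be crossed from many different vertices.

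\begin{lemma}
\label{lem:count}
For every $C\subseteq V$ we have $k\sum_{p\text{ named}}|Y_p\cap C|\ge h(C)^2/18$.
\end{lemma}
\begin{proof}
Let $\beta$ be a haven of order $w=h(C)$ in $C$. For any set $X$ of states put $\|X\|=|X\cap C|$, and if $\|X\|<w$ write $\beta(X)$ for $\beta(X\cap C)$. This set avoids $X$. The \emph{level} $\lambda(p)$ of a named node is the least $\|X\|<w$ such that $\beta(X)$ avoids $B_p$, or $\infty$ if there is no such $X$. Say that $p$ \emph{crosses} an integer $\theta$ if
\[
\lambda(p)\le\theta<\lambda(p)+\|Y_p\|.
\]
Let $L_\theta$ be the union of the sets $l_p$ for all $p$ that cross $\theta$. We claim that
\begin{equation}
\label{eq:claim}
\|L_\theta\|\ge\theta+1\qquad\text{whenever }0\le3\theta<w.
\end{equation}
The lemma follows by summing over $\theta$. The right-hand sides add up to at least $w^2/18$. Each $p$ crosses at most $\|Y_p\|$ integers, and contributes at most $k$ to the left-hand side for each of them.

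Suppose that~\eqref{eq:claim} fails for $\theta$, and put $L=L_\theta$, so $\|L\|\le\theta$. Note that $\beta$ is defined on every union of three sets $X$ with $\|X\|\le\theta$. Call a named node $p$ \emph{good} if there is a set $X$ with $\|X\|\le\theta$ such that
\begin{enumerate}
\item[(i)] $\beta(X)$ avoids $B_p$, and
\item[(ii)] $p$ carries a walk that avoids $L$ and has limit $\beta(X\cup L)$.
\end{enumerate}
The set $\beta(L)$ has an owner by Lemma~\ref{lem:route}. By $(*)$ this owner is good, with $X=L$. We show that every good node calls a good node, which is impossible because arcs decrease the post-order.

Let $p$ be good, with set $X$ and walk $\tau$. By (i), $\lambda(p)\le\theta$. By (ii), $l_p\not\subseteq L$, so $p$ does not cross $\theta$. Hence $\lambda(p)+\|Y_p\|\le\theta$. Let $X'$ be the union of $Y_p$ and a set attaining $\lambda(p)$. Then $\|X'\|\le\theta$, and $\beta(X')$ avoids $B_p\cup Y_p$. By Lemma~\ref{lem:call}, every node called by $p$ satisfies (i) with $X'$.

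Put $D=\beta(X\cup X'\cup L)$. Follow $\tau$ until it enters $\beta(X\cup L)$, and continue inside that set along a walk with limit $D$. The resulting walk avoids $L$ and is carried by $p$. Apply Lemma~\ref{lem:route} to it. Since $l_p\subseteq X'$, the node $p$ does not own $D$, so the route has a first named node $p'$ after $p$. This node is called by $p$, and carries a walk that avoids $L$ and has limit $D\subseteq\beta(X'\cup L)$.

Follow this last walk until it enters $\beta(X'\cup L)$, and continue inside that set, visiting each of its vertices infinitely often. Since $\beta(X'\cup L)$ avoids $L$ and $B_{p'}$, the result witnesses (ii) for $p'$ and $X'$. Thus $p'$ is good.
\end{proof}

\begin{theorem}[Lower bound]
\label{th:lower}
Every proof of $l_0\reach\{\fin\}$ over $\calS_G$ of width at most $k$ has size at least $W(G)/(36k^2)$. Hence $\sigma_k(G)\ge W(G)/(36k^2)$.
\end{theorem}
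\begin{proof}
Sum Lemma~\ref{lem:count} over disjoint sets $C_i$ attaining $W(G)$. By~\eqref{eq:calls} we get $2k^2N\ge W(G)/18$.
\end{proof}

\section{An Almost-Matching Upper Bound}
\label{sec:upper}

Fix any system with architecture $G$ and a valid formula $l\reach r$. Let $q$ be the set of states that lie on some finite path starting in $l$ and avoiding $r$. Then
\[
l\subseteq q\cup r,\qquad q\cap\bullet=\emptyset,\qquad\partial q\subseteq q\cup r,
\]
the second property by validity. For $X\subseteq V$ let $q_X$ be the set of states of $q$ with location in $X$, and put $r^X=r\cup q_X$. Let $\Gamma(X)$ be the set of successors of $X$ in $G$, and let $\out(X)$ be the sum of the out-degrees of the vertices of $X$. Thus $\partial q_X\subseteq r^{\Gamma(X)}$. All constants in this section are absolute.

\paragraph*{Accumulating lemmas.}
A set $\calH$ of hypotheses \emph{sends} a vertex $v$ to $U\subseteq V$ if $v\in U$, or if $\calH$ contains a formula $q_J\reach r^{U'}$ with $v\in J$ and $U'\subseteq U$. It sends a set to $U$ if it sends each member to $U$. This is preserved when $\calH$ or $U$ grows. If $\calH$ sends $v$ to $U$, then $\calH\Vvdash(\true,q_{\{v\}}\reach r^U)$ has a proof with at most five nodes, by \R{Str}, \R{Tra}, \R{Hyp} and \R{Trv}. Combining these proofs by \R{Spl} and \R{Str} gives:
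\begin{itemize}
\item[$(\dagger)$] If $\calH$ sends $\Gamma(J)$ to $U$, then $\calH\Vvdash(\true,\partial q_J\reach r^U)$ has a proof of size $O(1+|\Gamma(J)|)$ that adds no hypotheses.
\end{itemize}

An \emph{extension} of $\calH$ adds lemmas to it by successive applications of \R{Cut}, where all lemmas and their proofs have width at most $k$. Its \emph{cost} is the number of lemmas plus the total size of their proofs. Let $a(X)$ be the least number such that, for every $U$, every $\calH$ that sends $\Gamma(X)\setminus X$ to $U$ has an extension of cost at most $a(X)$ that sends $X$ to $U$. In particular $a(\emptyset)=0$.

\begin{lemma}
\label{lem:rec}
There is a constant $c$ such that, for all $K\subseteq X\subseteq V$:
\begin{enumerate}
\item $a(X)\le\sum_C a(C)$, where $C$ ranges over the strong components of $X$;
\item $a(X)\le2a(X\setminus K)+c\,\big(\lceil|K|/k\rceil^2+\out(K)\big)$;
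\item $l\reach r$ has a proof of width at most $k$ and size at most $a(V)+cn$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), treat each strong component after all those that it can reach in $X$.

For (2), let $\calH$ send $\Gamma(X)\setminus X$ to $U$. It also sends $K$ to $U\cup K$. So, at cost $a(X\setminus K)$, we can extend it to send $X\setminus K$ to $U\cup K$. It then sends all of $\Gamma(K)$ to $U\cup K$.

Split $K$ into $g=\lceil|K|/k\rceil$ blocks $J_1,\dots,J_g$ of at most $k$ vertices, and put
\[
U_i=U\cup J_{i+1}\cup\dots\cup J_g,\qquad\psi_i=\big(q_{J_i}\reach r^{U_i}\big).
\]
Then $U_0=U\cup K$, $U_g=U$, and $r^{U_{i-1}}=q_{J_i}\cup r^{U_i}$. Under the hypothesis $\psi_i$, the goal $(\true,r^{U_{i-1}}\reach r^{U_i})$ follows by \R{Spl}, \R{Hyp} and \R{Trv}. Chaining these proofs by \R{Tra}, we get a proof of $(\true,r^{U_0}\reach r^{U_i})$ of size $4i-1$ under the hypotheses $\psi_1,\dots,\psi_i$.

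We add the lemmas $\psi_1,\dots,\psi_g$ in this order. To prove $\psi_i$, apply \R{Cof}, then \R{Stp}, then \R{Tra} with middle predicate $r^{U_0}$. The first premise is given by $(\dagger)$ and the second by the chain just built. Next we add the lemmas $q_{J_i}\reach r^U$ for all $i$. They are proved in the same way, without \R{Cof} and with the chain of length $g$. These $2g$ lemmas cost $O(g^2+\out(K))$ in total.

Now $K$ is sent to $U$. A last extension, of cost $a(X\setminus K)$, sends $X\setminus K$ to $U$.

For (3), extend the empty set of hypotheses so that it sends $V$ to $\emptyset$. The rules \R{Str}, \R{Spl}, \R{Trv} and \R{Stp} reduce $(\false,l\reach r)$ to $(\true,\partial q\reach r)$, and $(\dagger)$ applies.
\end{proof}

\paragraph*{Separators.}
Each use of Lemma~\ref{lem:rec}(2) doubles the remaining cost, so the recursion has to be shallow. We achieve this with separators that divide the weight by a large factor at once.

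\begin{lemma}
\label{lem:sep}
For every $X\subseteq V$ and integer $s\ge1$ there is $K\subseteq X$ with $|K|^2\le25\cdot2^s\,W(X)$ such that each strong component of $X\setminus K$ has weight at most $W(X)/2^s$.
\end{lemma}
\begin{proof}
We first show that every $C\subseteq V$ has a subset $K$ with $|K|\le h(C)\le\sqrt{W(C)}$ such that all strong components of $C\setminus K$ have weight at most $W(C)/2$. Otherwise, for each $K\subseteq C$ with $|K|\le h(C)$, some strong component $\beta(K)$ of $C\setminus K$ has weight greater than $W(C)/2$. It is cyclic, since its weight is positive, and it is unique by superadditivity. If $K\subseteq K'$, the strong component of $C\setminus K$ that contains $\beta(K')$ is $\beta(K)$, by monotonicity. So $\beta$ is a haven of order $h(C)+1$, which is impossible.

We now delete vertices from $X$ in rounds $j=0,\dots,s-1$. Before round $j$, all strong components have weight at most $W(X)/2^j$. Fewer than $2^{j+1}$ of them have weight greater than $W(X)/2^{j+1}$, and we apply the previous paragraph to each of those. The total number of deleted vertices is at most
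\[
\sum_{j<s}2^{j+1}\sqrt{W(X)/2^j}\;\le\;5\sqrt{2^s\,W(X)}.\qedhere
\]
\end{proof}

\begin{theorem}[Upper bound]
\label{th:upper}
For all $G$ and $k$,
\[
\sigma_k(G)=O\Big(8^{\sqrt{\log n}}\,\big(W(G)/k^2+|G|\big)\Big)
\qquad\text{and}\qquad
\sigma_k(G)=O\big(\lceil n/k\rceil^2\big).
\]
\end{theorem}
\begin{proof}
Let $s=\lfloor\sqrt{2\log n}\rfloor+1$ and $\mu(X)=|X|+\out(X)+2^sW(X)/k^2$. The function $\mu$ is monotone and superadditive. We prove by induction on $d$ that
\[
W(X)<2^{sd}\quad\text{implies}\quad a(X)\le50c\,(2^{d+1}-1)\,\mu(X).
\]
If $W(X)=0$, which covers $d=0$, all strong components of $X$ are singletons. Parts (1) and (2) of Lemma~\ref{lem:rec} then give $a(X)\le c\,\mu(X)$. Otherwise take $K$ from Lemma~\ref{lem:sep}. The induction hypothesis applies to the strong components of $X\setminus K$, so $a(X\setminus K)\le50c\,(2^d-1)\,\mu(X)$. Moreover
\[
\lceil|K|/k\rceil^2+\out(K)\le2|K|^2/k^2+2+\out(K)\le50\,\mu(X),
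\]
and Lemma~\ref{lem:rec}(2) completes the induction.

Since $W(G)\le n^2<2^{s^2}$, we can take $X=V$ and $d=s$. This gives $a(V)=O\big(4^s(W(G)/k^2+|G|)\big)$, where $4^s\le4\cdot8^{\sqrt{\log n}}$. The first bound follows from Lemma~\ref{lem:rec}(3).

For the second bound, merge the locations into $g=\lceil n/k\rceil$ groups of at most $k$. The new architecture has $g$ vertices and at most $g^2$ edges, and width $1$ for it implies width at most $k$ for $G$. Apply parts (2) and (3) of Lemma~\ref{lem:rec} to it, with width $1$ and with $K=X$ the set of all its vertices.
\end{proof}

\begin{example}
For cubic expanders and $1\le k\le n$, Example~\ref{ex:exp} and Theorems~\ref{th:lower} and~\ref{th:upper} give $\sigma_k(G)=\Theta((n/k)^2)$. Thus proofs of width $1$ over $\calS_G$ can require quadratic size, although $\calS_G$ has only $4n$ transitions.
\end{example}

\section{An Exponential Bound for Proofs without Summaries}
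\label{sec:exp}

The proofs of the previous section use lemmas with many different right-hand sides, and invoke them in first premises of \R{Tra}. We now determine the cost of doing without this.

\paragraph*{Lower bound.}
We return to the proof $\Theta$ over $\calS_G$ from Section~\ref{sec:lower}. Let $t$ be its number of summaries. Call a cyclic set \emph{free} if it avoids the left-hand sides of their lemmas. A \emph{$D$-route} is a route on which all left-hand sides meet $D$. For an owner $c$ of $D$, let $A(c,D)$ be the set of \R{Cof} nodes reached from $c$ by $D$-routes, including $c$ itself.

The owner $c$ is \emph{minimal} if $A(c,D)$ contains no other owner of $D$. For any owner $c$, the owner $c'\in A(c,D)$ that is least in post-order is minimal, and $A(c',D)\subseteq A(c,D)$.

\begin{lemma}
\label{lem:inside}
If $D$ is free and $c$ is a minimal owner of $D$, then all $D$-routes from $c$ stay in the subtree rooted at $c$.
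\end{lemma}
\begin{proof}
An arc leaving this subtree ends at the lemma node $y$ of a \R{Cut} node $a$ that is a proper ancestor of $c$. Suppose that a $D$-route from $c$ takes this arc. Then $l_y$ meets $D$, so $a$ is not a summary. Hence $B_y=B_a\subseteq B_c$, and $D$ avoids $B_y$. By $(*)$ and Lemma~\ref{lem:route}, a $D$-route leads from $y$ to an owner of $D$. This owner belongs to $A(c,D)$, and differs from $c$ since routes do not repeat nodes. This contradicts minimality.
\end{proof}

\begin{lemma}
\label{lem:double}
If $D$ is free and $c$ owns $D$, then $|A(c,D)|\ge2^{\crk(D)/k-1}$.
\end{lemma}
\begin{proof}
We use induction on $|D|$. We may assume that $\crk(D)>k$ and that $c$ is minimal. By Lemma~\ref{lem:inside}, the set $A=A(c,D)$ lies in the subtree of $c$. Among the nodes of $A$ whose subtree contains more than half of $A$, let $x$ be the farthest from the root.

The set $l_x$ contains at least one and at most $k$ vertices of $D$. So $D\setminus l_x$ has a cyclic strong component $D'\subsetneq D$ with $\crk(D')\ge\crk(D)-k$. By $(*)$ and Lemma~\ref{lem:route}, $A$ contains an owner of $D'$. Since $D'$-routes are $D$-routes, $A$ contains a minimal owner $c'$ of $D'$, and $A'=A(c',D')\subseteq A$. No $D'$-route contains $x$; in particular $c'\ne x$.

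If $c'$ is in the subtree of $x$, then the subtree of $c'$ contains at most half of $A$, and it contains $A'$ by Lemma~\ref{lem:inside}. Suppose that $c'$ is outside the subtree of $x$. A route can enter that subtree only at $x$, because a leaf that uses a \R{Cut} is a descendant of it. So $A'$ avoids the subtree of $x$. In both cases
\[
|A|\ge2|A'|\ge2^{\crk(D')/k}\ge2^{\crk(D)/k-1}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:exp}
Consider a proof of $l_0\reach\{\fin\}$ over $\calS_G$, of width at most $k$ and with $t$ summaries. If $\crk(G)>kt$, then it has at least $2^{\crk(G)/k-t-1}$ \R{Cof} nodes.
\end{theorem}
\begin{proof}
The left-hand sides of the lemmas of the summaries contain at most $kt$ vertices. Hence some free cyclic set $D$ has $\crk(D)\ge\crk(G)-kt$. It has an owner by Lemma~\ref{lem:route}, and Lemma~\ref{lem:double} applies.
\end{proof}

\paragraph*{Upper bound.}
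Call a proof \emph{asymmetrical} if the first premise of each \R{Tra} has no hypotheses. This imitates the transitivity rule of the second proof system of~\cite{rn}, except that there the first premise is a validity statement, whereas here it is proved within the tree.

\begin{theorem}[Size without summaries]
\label{th:plain}
For all $G$ and $k$,
\[
\tfrac12\,2^{\crk(G)/k}\;\le\;\sigma^0_k(G)\;\le\;24\,n^2\,2^{\crk(G)/k}.
\]
The same bounds hold if, in the definition of $\sigma_k^0$, proofs without summaries are replaced by proofs without \R{Cut}, or by asymmetrical proofs.
\end{theorem}
\begin{proof}
The lower bound is trivial if $\crk(G)=0$, and is Theorem~\ref{th:exp} with $t=0$ otherwise. It covers proofs without \R{Cut}. From an asymmetrical proof we can repeatedly delete unused \R{Cut} nodes, together with the hypotheses that they introduce. The branch from a remaining \R{Cut} to a leaf that uses it contains no first premise of a \R{Tra}. By induction from the leaves, each lemma then has the same right-hand side as the conclusion of its \R{Cut}. So no summary remains.

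For the upper bound we use the notation of Section~\ref{sec:upper}, and build asymmetrical proofs of width at most $k$ without \R{Cut}. Let $z(X)$ be the least size that suffices for such proofs of $\emptyset\Vvdash(b,q_X\cup m\reach m)$, for both tags $b$ and all $m$ with $\partial q_X\subseteq q_X\cup m$. By \R{Trv}, $z(\emptyset)=1$. By \R{Str}, $l\reach r$ has a proof of size at most $z(V)+1$.

Suppose that $X$ is the disjoint union of $X_1$ and $X_2$, with no edge from $X_2$ to $X_1$. Then \R{Tra} with middle predicate $q_{X_2}\cup m$ gives $z(X)\le z(X_1)+z(X_2)+1$.

Suppose next that $K\subseteq X$ and $|K|\le k$, and put $m'=q_K\cup m$. Since $q_X\cup m=q_{X\setminus K}\cup m'$, the goal $(b,q_X\cup m\reach m')$ has a proof $\Pi_b$ of size at most $z(X\setminus K)$. Using \R{Tra} with $\Pi_b$, then \R{Spl} and \R{Trv}, we reduce $(b,q_X\cup m\reach m)$ to $(b,q_K\reach m)$. Now \R{Cof}, \R{Stp} and \R{Str} lead to
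\[
\{q_K\reach m\}\Vvdash(\true,q_X\cup m\reach m).
\]
Apply \R{Tra} with middle predicate $m'$ again. Its first premise follows by \R{Clr} and $\Pi_{\true}$, and its second by \R{Spl}, \R{Hyp} and \R{Trv}. Hence $z(X)\le2z(X\setminus K)+11$.

Put $f=z+11$. In the two situations above, $f(X)\le f(X_1)+f(X_2)$ and $f(X)\le2f(X\setminus K)$ respectively. We show by induction that $f(X)\le24|X|^2\,2^{\crk(X)/k}$ for nonempty $X$, which proves the theorem. If $|X|\le k$, take $K=X$. If $X$ is not strongly connected, use the first inequality.

Otherwise, build $K$ as follows. As long as $|K|<k$ and $X\setminus K$ has a strong component with more than $|X|/2$ vertices, add to $K$ a vertex whose deletion lowers the cycle rank of that component. At the end, each strong component $C$ of $X\setminus K$ has $|C|\le|X|/2$ or $\crk(C)\le\crk(X)-k$. In either case $|C|\,2^{\crk(C)/k}\le\frac12|X|\,2^{\crk(X)/k}$. Therefore
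\[
f(X)\le2\sum_C24|C|^2\,2^{\crk(C)/k}\le24|X|\,2^{\crk(X)/k}\sum_C|C|\le24|X|^2\,2^{\crk(X)/k}.\qedhere
\]
\end{proof}

\begin{example}
Let $G$ be a cubic expander, and consider proofs of width $1$ of $V\reach\{\fin\}$ over $\calS_G$. The shortest ones have size $\Theta(n^2)$. The asymmetrical ones, and those without \R{Cut}, have size $2^{\Omega(n)}$. By Theorem~\ref{th:exp}, all those of size $2^{o(n)}$ contain $\Omega(n)$ summaries.
\end{example}

\paragraph*{Symmetrical compositionality for many formulas.}
Theorem~9 of~\cite{rn} discharges two formulas that assume each other with a single \R{Cof}. Its derivation does not use \R{Stp}, the only rule that inspects transitions. For $n$ formulas the cost of such a derivation is as follows.

\begin{corollary}
\label{cor:nary}
Let $n\ge2$. From the sequents $\{\varphi_j\mid j\ne i\}\Vvdash(\false,\varphi_i)$, for $i=1,\dots,n$, one can derive $\emptyset\Vvdash(\false,\varphi_1)$ without \R{Stp} and with $2^{n-2}$ applications of \R{Cof}. For some transition system and formulas, no derivation without \R{Stp} has fewer.
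\end{corollary}
\begin{proof}
Suppose that all but $j$ of the formulas are hypotheses. We derive any one of the missing formulas with $c_j$ applications of \R{Cof}, where $c_1=0$. For $j\ge2$, apply \R{Cof}, add the other missing formulas one at a time by \R{Cut}, and finish with \R{Clr} and a given sequent. Then $c_j=1+c_{j-1}+\dots+c_1=2^{j-2}$.

Conversely, let $G$ be the complete graph without loops on $\{1,\dots,n\}$, so $\crk(G)=n-1$. Over $\calS_G$ take $\varphi_i=(\{i\}\reach\{\fin\})$. In a derivation without \R{Stp} all tags are $\false$, so \R{Hyp} does not occur. We can therefore erase all hypotheses other than the $\varphi_i$, together with the \R{Cut}, \R{Cof} and \R{Clr} steps on them. Each given sequent has a proof by \R{Stp}, \R{Spl}, \R{Hyp} and \R{Trv}. Inserting these yields a proof of $\varphi_1$ of width $1$, with no additional \R{Cof}. All its lemmas have the right-hand side of the root, so Theorem~\ref{th:exp} applies with $t=0$.
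\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

We have related the worst-case number of rule applications in proofs of width at most $k$ to the architecture of the system being verified. With all the rules of $\Vvdash$ it is $W(G)/k^2$, up to an additive $|G|$ and a factor $n^{o(1)}$. Without summaries it is $2^{\crk(G)/k}$, up to a factor $O(n^2)$. Allowing hypotheses in the first premise of transitivity, which in~\cite{rn} removes an obstacle in an example, makes the difference between these two behaviours.

We do not know whether the factor $8^{\sqrt{\log n}}$ in Theorem~\ref{th:upper} can be made polylogarithmic, or how $\sigma_k(G)$ behaves when it is much smaller than $|G|$. Our lower bounds remain valid if one also charges for writing down predicates, but upper bounds for that measure depend on the assertion language and are left for future work. The same goes for a mechanisation of the results.

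\end{document}
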